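# The Sample Complexity of Third-Moment Identifiability in Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Gulrajani & Hashimoto (2022) showed that a linear map between two domains is identifiable when the third moment tensor has full multilinear rank and a unique CP decomposition with distinct weights. They did not determine how much data is needed to verify identifiability or to find the map. We replace their hypothesis by a margin $\gamma$, which is positive exactly when the first three moments identify the map, and answer both questions up to constant factors for distributions on $\mathbb R^d$ satisfying a log-Sobolev inequality. Certifying exact identifiability takes $\Theta(d^{3/2}/\gamma^2)$ samples, and our certificate remains sound without the log-Sobolev assumption. The minimax error for recovering the map from $n$ unpaired samples per domain is of order $\min\{1,\sqrt{d/n}/\gamma+d^{3/2}/(n\gamma^2)\}$. At constant margin, both tasks become possible long before the third moment tensor itself can be estimated accurately.

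## 1. Introduction

How much unlabeled data do we need before we can trust a map between two domains? A map that aligns the two input distributions may still scramble the labels, because it can be composed with any symmetry of the source. We must therefore rule out symmetries and then estimate the map, and both steps have to be carried out from samples.

Gulrajani & Hashimoto (2022) give two results on the first step for general linear maps. Their Proposition 3.3 excludes symmetries through the CP decomposition of the population third moment. They point out that this decomposition can be unstable under sampling noise. Their Proposition 3.5 gives a sample-based procedure, CERTIFY, which bounds the distance from any orthogonal symmetry to the identity by $2\epsilon\sqrt d$, where $\epsilon$ is the observed error of a mapping algorithm. It takes the whitening as given, and no sample size is shown to make the bound small.

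A count of parameters suggests that $d^2$ samples are needed. The empirical third moment has $d^3$ entries, typically with variance of order $1/n$ each, while the true tensor of a whitened, well-concentrated distribution has squared norm $O(d)$. We show that the correct order is $d^{3/2}$. The errors in two independent samples are large, but no rotation aligns them well enough to outweigh the signal.

We first state a necessary and sufficient third-moment condition. We then give a certificate of exact identifiability and an error bound for moment matching. Neither requires low rank, eigenvalue gaps, a random tensor, or a known mean or covariance. Finally, we prove lower bounds that match both results with no logarithmic loss, and that apply also to procedures using more than three moments. Our results concern sample size. We do not give polynomial-time algorithms.

## 2. Problem Setup

Source and target inputs $X^s,X^t\in\mathbb R^d$, $d\ge2$, have finite nonsingular covariances. We assume that an affine bijection $T^*$ preserves labels and satisfies $T^*(X^t)\overset d=X^s$. A *symmetry* of the source law $P$ is an affine map that preserves $P$. We call $P$ *asymmetric* if the identity is its only symmetry. This holds exactly when $T^*$ is the only affine map aligning the domains, and it implies identifiability among linear maps.

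For a tensor $N\in(\mathbb R^d)^{\otimes3}$, write $A\cdot N=(A\otimes A\otimes A)N$. Let $\|N\|_\flat$ be the largest operator norm of its three $d\times d^2$ flattenings, and let $\|N\|_{\rm inj}$ be the maximum of $N(u,v,w)$ over unit vectors. Then $\|N\|_{\rm inj}\le\|N\|_\flat\le\|N\|_F\le\sqrt d\|N\|_\flat$.

Let $Z=\Sigma_s^{-1/2}(X^s-\mu_s)$ be the whitened source, and let $M=\mathbb E Z^{\otimes 3}$ when it exists. Define the *margin*

$$\gamma(P)=\gamma(M)=\inf_{Q\in O(d),\,Q\ne I}\frac{\|Q\cdot M-M\|_F}{\|Q-I\|_F}.$$

Let $\mathcal P_d(K,\gamma)$ consist of the laws with $\gamma(P)\ge\gamma$ that satisfy the log-Sobolev inequality

$$\operatorname{Ent}g^2(Z)\le 2K^2\,\mathbb E|\nabla g(Z)|^2\quad\text{for all smooth } g. \tag{1}$$

Both conditions are affine invariant. Inequality (1) holds, for example, if $Z$ is a $K$-Lipschitz function of a standard Gaussian vector, or is $K^{-2}$-strongly log-concave. It excludes discrete laws. The constants $c,C$ and those implicit in $\lesssim$ depend only on $K$.

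## 3. Identifiability from Finite Samples

### 3.1. An exact third-moment condition

Our starting point is elementary. It shows that positivity of the margin is the weakest possible hypothesis on the first three moments.

**Proposition 3.1.** *Suppose $P$ has finite third moments.*

1. *If $\gamma(P)>0$, then $P$ is asymmetric.*
2. *If $\gamma(P)=0$, some distribution with the same first three moments has a nontrivial symmetry.*
3. *If $M$ has multilinear rank $d$ and a unique CP decomposition whose terms have distinct norms, then $\gamma(P)>0$. The converse is false.*

*Proof.* See Appendix A.1. □

### 3.2. Certifying exact identifiability

A test cannot refute every matrix $S\ne I$, since $S$ may be arbitrarily close to $I$. Because symmetries form a group, it does not have to. Call a $d\times d$ matrix $S$ a *candidate* if

$$1\le\operatorname{rank}(S-I)\le\operatorname{tr}(I-S).$$

We will show that if $P$ has a nontrivial symmetry, then it has one whose linear part is a candidate. Algorithm 1 tries to refute every candidate.

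> **Algorithm 1: REFUTE**
>
> **Inputs:** samples from $P$, batch size $n$, failure probability $\delta\le1/2$.
>
> Run $\lceil64\log(1/\delta)\rceil$ rounds. In each round:
>
> 1. Draw five fresh batches of size $n$. Let $\hat\Sigma_i$ and $\hat C_i$, $0\le i\le4$, be their empirical central second and third moments. Put $W=\hat\Sigma_0^{-1/2}$; the round fails if $\hat\Sigma_0$ is singular.
> 2. Call $S$ *refuted* if at least one of the following holds:
>
>    (a) $\|W(S\hat\Sigma_1S^\top-\hat\Sigma_2)W\|_{op}>\|W(\hat\Sigma_3-\hat\Sigma_4)W\|_{op}$;
>
>    (b) $\Gamma(S):=\langle W\cdot(S\cdot\hat C_1-\hat C_2),\,W\cdot(S\cdot\hat C_3-\hat C_4)\rangle>0$.
> 3. The round passes if every candidate is refuted.
>
> **Return** "identifiable" if at least $7/8$ of the rounds pass. Otherwise abstain.

**Proposition 3.2.**

1. *(Soundness.) Let $P$ be any law with finite nonsingular covariance and a nontrivial symmetry. For every $n$, REFUTE returns "identifiable" with probability at most $\delta$.*
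2. *(Completeness.) If $P\in\mathcal P_d(K,\gamma)$ and $n\ge Cd^{3/2}/\gamma^2$, REFUTE returns "identifiable" with probability at least $1-\delta$.*

*Proof.* See Appendix A.3. □

The certificate thus uses $O(d^{3/2}\gamma^{-2}\log(1/\delta))$ samples, and it excludes even a reflection in one unknown direction. Its thresholds involve neither $K$ nor $\gamma$. Step 3 is a semialgebraic feasibility problem in $d^2$ variables. It is decidable, but we do not know how to solve it efficiently.

### 3.3. Recovering the map

Take independent samples of size $n$ from the two domains. In each, form the whitened empirical third moment $\hat M=\hat\Sigma^{-1/2}\cdot\hat C$. The moment matching estimator is

$$\hat Q\in\arg\min_{Q\in O(d)}\|Q\cdot\hat M_t-\hat M_s\|_F,\qquad \hat T(x)=\hat\mu_s+\hat\Sigma_s^{1/2}\hat Q\,\hat\Sigma_t^{-1/2}(x-\hat\mu_t).$$

We measure its error on a fresh target input, relative to the spread of the source:

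$$\operatorname{err}(\hat T)^2=\tfrac1d\,\mathbb E_{X^t}\big|\Sigma_s^{-1/2}\big(\hat T(X^t)-T^*(X^t)\big)\big|^2 .$$

**Proposition 3.3.** *If $P\in\mathcal P_d(K,\gamma)$ and $n\ge Cd^{3/2}$, then with probability at least $1-e^{-d}$,*

$$\operatorname{err}(\hat T)\lesssim\frac1\gamma\sqrt{\frac dn}+\frac{d^{3/2}}{\gamma^2n}.$$

*Proof.* See Appendix A.4. □

For smaller $n$ the right side is at least a constant, and mapping every input to a single source sample already has error $O(1)$ with probability $0.99$.

*Remark 3.4.* Let $h$ be a source predictor. If $x\mapsto\ell(h(x),y)$ is $L$-Lipschitz in the norm $|\Sigma_s^{-1/2}x|/\sqrt d$ for every $y$, then the target loss of $h\circ\hat T$ exceeds the source loss of $h$ by at most $L\operatorname{err}(\hat T)$.

## 4. Matching Lower Bounds

One family of distributions gives both lower bounds. Let $k=\lfloor d/2\rfloor$ and $l=d-k$. Let $u\in\mathbb R^k$ have independent bounded coordinates with mean $0$, variance $1$ and third moment $\sigma$, as specified in Appendix A.5. For an array $G$ of independent standard Gaussians, let $P_G$ be the law, given $G$, of $(u,y)$, where

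$$y=q(u)+g,\qquad q_i(u)=\frac\sigma d\sum_{a<b}G_{iab}u_au_b,\qquad g\sim N(0,I_l).$$

Put $\lambda=(\sigma/d)^2\binom k2$. For a unit vector $v\in\mathbb R^l$, define $P_{G,v}$ by taking instead

$$y=(I-vv^\top)q(u)+g+\sqrt\lambda\,g'v,\qquad g'\sim N(0,1).$$

Here $u,g,g'$ are independent. Reflection in the direction $(0,v)$ is a symmetry of $P_{G,v}$. In this section $K_0,d_0,\sigma_0,c_0,c$ are positive absolute constants, and $d\ge d_0$.

**Proposition 4.1.** *Let $0<\sigma\le\sigma_0$. With probability at least $0.99$ over $G$, we have $P_G\in\mathcal P_d(K_0,c_0\sigma)$ and $I\preceq\operatorname{Cov}(P_G)\preceq2I$, and every $P_{G,v}$ satisfies (1) with $K=K_0$.*

*Proof.* See Appendix A.5. □

In particular, the margin can stay bounded below as the dimension grows. The next two results hold for all $K\ge K_0$ and $0<\gamma\le c_0\sigma_0$.

**Proposition 4.2.** *Suppose a test on $n$ samples accepts every $P\in\mathcal P_d(K,\gamma)$ with probability at least $2/3$. Suppose it accepts with probability at most $1/3$ whenever $P$ satisfies (1) and has a nontrivial symmetry. Then $n\ge cd^{3/2}/\gamma^2$.*

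*Proof.* See Appendix A.6. □

**Proposition 4.3.** *For any estimator that returns an affine map $\hat T$ from $n$ samples per domain, there are $P\in\mathcal P_d(K,\gamma)$ and an orthogonal $T^*$ such that, with probability at least $1/2$,*

$$\operatorname{err}(\hat T)\ge c\min\Big\{1,\ \frac1\gamma\sqrt{\frac dn}+\frac{d^{3/2}}{\gamma^2n}\Big\}.$$

*Proof.* See Appendix A.7. □

Reaching a small error $\varepsilon$ therefore takes $\Theta\big(d/(\gamma^2\varepsilon^2)+d^{3/2}/(\gamma^2\varepsilon)\big)$ samples.

## 5. Related Work

**Domain Mapping** The closest work is Gulrajani & Hashimoto (2022). We take from it the reduction to symmetries, the use of whitened third moments, and the idea that invariance under a true symmetry can make a certificate distribution-free. Flamary et al. (2019) give rates for positive definite maps, which two moments determine. Shrestha et al. (2026) study nonlinear maps with an aligned example. Syrota et al. (2026) prove generic identifiability and consistency for isometries of a data manifold, without a rate.

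**Moment Matching** Cao et al. (2026) give two-sample asymptotics in fixed dimension, governed by the least singular value of a moment Jacobian. This is a local analogue of our margin. Bhattacharjee et al. (2026) use a global ratio of the same form as $\gamma$ for camera orientations in three dimensions. Chizewer et al. (2026) give polynomial-time algorithms for orthogonal isomorphism of random tensors under inverse-polynomial error. To our knowledge, the optimal dependence on dimension was not known for either of our two problems.

**Symmetry Testing and Concentration** Cholaquidis et al. (2026) give a consistent bootstrap test for reflection about an unknown mirror, using the covariance to reduce to finitely many mirrors. Cross-products of independent estimates, as in $\Gamma$, are familiar from two-sample testing (Chen & Qin, 2010). Chen & Sanz-Alonso (2026) give sharp Frobenius bounds for sample moment tensors, whereas we need control along an orbit. Our moment bound follows the gradient method of Aida & Stroock (1994) and Adamczak & Wolff (2015). Our covering bound uses Dudley's (1978) random separation argument; see Zhang & Kileel (2023) for related bounds.

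## 6. Conclusions

We asked how much unlabeled data is needed to trust a linear domain map. Under a log-Sobolev inequality, $\Theta(d^{3/2}/\gamma^2)$ samples are necessary and sufficient both to certify that the map is unique and to recover it to small constant error. It remains open whether a polynomial-time procedure can attain this sample size, whether the same recovery rate holds in operator norm, and what the rates are for heavy-tailed or discrete data.

## A. Proofs

If $\|U\|_{op},\|V\|_{op}\le a$, changing one mode at a time gives

$$\|U\cdot N-V\cdot N\|_F\le3a^2\|U-V\|_F\|N\|_\flat,\qquad \|U\cdot N-V\cdot N\|_*\le3a^2\|U-V\|_{op}\|N\|_*, \tag{2}$$

where $*$ is any of our three tensor norms. In particular, $|\gamma(N)-\gamma(N')|\le3\|N-N'\|_\flat$.

Inequality (1) passes to independent copies with the same constant. It implies Gaussian concentration of Lipschitz functions and the Poincaré inequality $\operatorname{Var}g\le K^2\mathbb E|\nabla g|^2$. It also implies (Aida & Stroock, 1994)

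$$\|g-\mathbb Eg\|_{L^p}\lesssim\sqrt p\,\|h\|_{L^p}\qquad(p\ge2) \tag{3}$$

whenever $g$ is Lipschitz and $h$ is a bounded continuous function with $|\nabla g|\le h$ Lebesgue-almost everywhere. This form follows from the smooth one by mollification.

If $f_1,f_2,f_3$ are smooth centered vector-valued functions of $Z$ with Lipschitz constants $L_1,L_2,L_3$, then

$$\|\mathbb Ef_1\otimes f_2\otimes f_3\|_\flat\le2K^3L_1L_2L_3. \tag{4}$$

Indeed, Poincaré gives $\operatorname{Cov}f_i\preceq K^2L_i^2I$, and then $\operatorname{Var}(f_2^\top Bf_3)\le4K^4L_2^2L_3^2\|B\|_F^2$. Cauchy–Schwarz gives (4). Consequently $\|M\|_\flat\lesssim1$ and $\gamma(P)\lesssim1$.

### A.1. Proof of Proposition 3.1

In whitened coordinates a symmetry is an orthogonal matrix fixing $M$. This proves part 1.

If $\gamma(M)=0$, take a minimizing sequence $Q_j\to Q$. If $Q\ne I$, then $Q$ fixes $M$. Otherwise a subsequence of $(Q_j-I)/\|Q_j-I\|_F$ tends to a nonzero antisymmetric $A$ with $\frac{d}{dt}e^{tA}\cdot M|_{t=0}=0$, so every $e^{tA}$ fixes $M$. In both cases the stabilizer of $M$ in $O(d)$ is a nontrivial compact group. Averaging the law of $Z$ over it proves part 2.

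Under the hypotheses of part 3, permuting the modes fixes each term of the decomposition, so the terms have the form $a_i^{\otimes3}$. Any $Q$ in the stabilizer also fixes each term, so $Qa_i=a_i$. The $a_i$ span $\mathbb R^d$, so the stabilizer is trivial and $\gamma(M)>0$.

To see that the converse fails, take linearly independent unit vectors $a_1,a_2,a_3\in\mathbb R^3$ with distinct pairwise inner products. Let $\xi_i$ be i.i.d., centered and skewed, with small variance. Add an independent Gaussian to $\sum\xi_ia_i$ to make its covariance $I$. Then $M$ is a nonzero multiple of $\sum a_i^{\otimes3}$. This decomposition is unique by linear independence, and its weights are equal. A stabilizing $Q$ permutes the $a_i$ and preserves inner products, so $Q=I$. □

### A.2. A uniform bound on the sampling error

Assume (1) and $n\ge Cd^{3/2}$, and put

$$\tau=\sqrt{d/n},\qquad\theta=d^{3/2}/n,\qquad s=d^2/n.$$

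Then $\tau^2\le\theta=\tau\sqrt s$. Both $\tau$ and $\theta$ are small, but $s$ may be large. "With high probability" means with failure probability at most $10^{-4}e^{-d}$.

For independent copies $Z_1,\dots,Z_n$ of $Z$, define

$$\mathrm{He}(z)=z^{\otimes3}-3\operatorname{sym}(z\otimes I),\qquad E=\frac1n\sum_j\mathrm{He}(Z_j)-M,$$

where $\operatorname{sym}$ averages over permutations of the modes. Let $\bar Z$ and $m_2$ be the empirical first and second moments. Expanding the central third moment gives

$$\hat C=M+E+B,\qquad B=2\bar Z^{\otimes3}-3\operatorname{sym}\big(\bar Z\otimes(m_2-I)\big).$$

Since $Z$ is sub-Gaussian, standard bounds (Vershynin, 2018, Chapter 4) give $|\bar Z|+\|m_2-I\|_{op}\lesssim\tau$ with high probability. On this event,

$$\|\hat\Sigma-I\|_{op}\lesssim\tau,\qquad\|B\|_F\lesssim\theta. \tag{5}$$

To control $E$ we need two bounds on covering numbers $\mathcal N$.

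**Lemma A.1.** *Let $\Psi$ be a polynomial map of degree at most $7$ from $\mathbb R^m$ to a Euclidean space. If $\mathcal F$ lies in its image and in the ball of radius $\Delta$ about $0$, then $\log\mathcal N(\mathcal F,t)\lesssim m\log(2\Delta/t)$ for $0<t\le\Delta$.*

*Proof.* Scale to $\Delta=1$ and take $J$ points of $\mathcal F$ at mutual distance at least $t$. For two of them, the angle between $(x,1)$ and $(x',1)$ is at least $t/2$. An affine function with standard Gaussian coefficients therefore gives them opposite signs with probability at least $t/(2\pi)$. By a union bound, some $h=m+\lceil Ct^{-1}\log J\rceil$ affine functions give the points distinct strict sign patterns.

Warren (1968) shows that $h\ge m$ polynomials of degree at most $D$ in $m$ variables have at most $(4eDh/m)^m$ strict sign patterns. Composing our functions with $\Psi$, we find that $w=m^{-1}\log J$ satisfies $e^w\le C(1+w)/t$. Hence $w\lesssim\log(2/t)$. □

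**Lemma A.2.** *The set $\mathcal A=\{A\in\mathbb R^{d\times d}:\operatorname{rank}A\le r,\ \|A\|_F\le\rho\}$ satisfies $\int_0^\infty\log\mathcal N(\mathcal A,\|\cdot\|_{op},t)\,dt\lesssim d\sqrt r\rho$.*

*Proof.* The dual Sudakov inequality (Pajor & Tomczak-Jaegermann, 1986) bounds the log covering number of the Euclidean unit ball at scale $t$ in any norm by $C(\mathbb E\|g\|/t)^2$, where $g$ is standard Gaussian. This gives $\log\mathcal N\lesssim d\rho^2/t^2$, which we use for $t\ge t_0=\rho/\sqrt r$.

For $t<t_0$, start with a $2t_0$-net inside $\mathcal A$ of size $e^{Cdr}$. The difference between a point and its net point has the form $2t_0LL'^\top$, with $L,L'\in\mathbb R^{d\times2r}$ of operator norm at most $1$. Volumetric nets for $L,L'$ give $\log\mathcal N\lesssim dr\log(2t_0/t)$. Each of the two ranges contributes $O(d\sqrt r\rho)$. □

The next lemma drives both upper bounds.

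**Lemma A.3.** *With high probability, $\|E\|_{\rm inj}\lesssim1$ and $\|E\|_\flat\lesssim\sqrt s$.*

*Moreover, fix a tensor $N$ with $\|N\|_{\rm inj}\lesssim1$ and a matrix $U_0$ with $\|U_0\|_{op}\le2$. With high probability,*

$$|\langle E,U\cdot N-V\cdot N\rangle|\lesssim\tau\sqrt r\,\|U\cdot N-V\cdot N\|_F+\theta\sqrt r\,\big(\|U-U_0\|_F+\|V-U_0\|_F\big)+\frac dn \tag{6}$$

*simultaneously for all integers $1\le r\le2d$ and all $U,V$ of operator norm at most $2$ such that $U-U_0$ and $V-U_0$ have rank at most $r$.*

*Proof.* **Truncation.** Let $\pi$ project onto the ball of radius $R=C\sqrt{d+\log n}$, with $C$ chosen so that $\mathbb P(|Z|>R)\le(ne^d)^{-100}$. Put $\bar E=n^{-1}\sum_j\mathrm{He}(\pi Z_j)-\mathbb E\,\mathrm{He}(\pi Z)$. With high probability no sample is moved, and then $\|E-\bar E\|_F\lesssim1/n$ by Cauchy–Schwarz. It suffices to treat $\bar E$.

**One direction.** For a symmetric tensor $F$, let $f(z)=\langle F,\mathrm{He}(z)\rangle$. Its partial derivatives are $3(z^\top F_az-\operatorname{tr}F_a)$, where the $F_a$ are the slices of $F$. Two applications of Poincaré give

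$$\mathbb E|\nabla f(Z)|^2\lesssim\|F\|_F^2,\qquad\mathbb E\langle E,F\rangle^2\lesssim\|F\|_F^2/n. \tag{7}$$

By the choice of $R$, the first bound also holds for $(\nabla f)(\pi Z)$.

As a function of the whole sample, $\langle\bar E,F\rangle$ has gradient of norm at most $\Phi/n$, where $\Phi=(\sum_j|(\nabla f)(\pi Z_j)|^2)^{1/2}$. The Hessian of $f$ is $6F(\cdot,\cdot,z)$, so $\Phi$ is $6R\|F\|_{\rm inj}$-Lipschitz. Also $\mathbb E\Phi\lesssim\sqrt n\|F\|_F$. Applying (3) first to $\Phi$ and then to $\langle\bar E,F\rangle$ gives

$$\|\langle\bar E,F\rangle\|_{L^p}\lesssim\sqrt{p/n}\,\|F\|_F+(pR/n)\|F\|_{\rm inj}. \tag{8}$$

Symmetrization increases neither norm, so (8) and the second bound in (7) hold for every $F$.

**Chaining.** By (8), the increments of $F\mapsto\langle\bar E,F\rangle$ have mixed sub-Gaussian and sub-exponential tails. The chaining bound for such processes (Dirksen, 2015, Theorem 3.5), in its entropy-integral form, says the following. For a bounded set $\mathcal F\ni0$ and $x\ge1$, with probability at least $1-e^{-x}$,

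$$\begin{aligned}\sup_{F\in\mathcal F}|\langle\bar E,F\rangle|\lesssim{}&\frac1{\sqrt n}\Big(\int_0^\infty\!\sqrt{\log\mathcal N(\mathcal F,\|\cdot\|_F,t)}\,dt+\sqrt x\operatorname{diam}_F\mathcal F\Big)\\&+\frac Rn\Big(\int_0^\infty\!\log\mathcal N(\mathcal F,\|\cdot\|_{\rm inj},t)\,dt+x\operatorname{diam}_{\rm inj}\mathcal F\Big).\end{aligned} \tag{9}$$

We take $x=Cd$. Factoring $U-U_0$ and $V-U_0$ shows that $U\cdot N-V\cdot N$ is a polynomial of degree at most $6$ in $4dr$ parameters.

**The case $n>d^4$.** Let $\mathcal F$ be as in Lemma A.1, with $\Delta=1$ and $d\le m\lesssim d^2$. Bounding the injective norm by the Frobenius norm in (9) gives a supremum of order $\sqrt{m/n}+Rm/n\lesssim\sqrt{m/n}$. Apply this to the tensors of norm at most one of the forms $v_1\otimes v_2\otimes v_3$, $v\otimes A$, and $t(U\cdot N-V\cdot N)$ with $t\in\mathbb R$. After a union bound over $r$, this proves all three claims.

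**The case $n\le d^4$.** Now $R\lesssim\sqrt d$. Fix $r,\Delta,\rho$. Let $\mathcal F$ consist of the tensors $U\cdot N-V\cdot N$ allowed in (6) that have Frobenius norm at most $\Delta$ and satisfy $\|U-U_0\|_F,\|V-U_0\|_F\le\rho$.

Lemma A.1 bounds the first line of (9) by $C\Delta\sqrt{dr/n}=C\tau\sqrt r\Delta$. By (2), the map $(U,V)\mapsto U\cdot N-V\cdot N$ is $C$-Lipschitz from operator norm to injective norm. Lemma A.2 therefore bounds the second line by $CRd\sqrt r\rho/n\lesssim\theta\sqrt r\rho$.

Take a union bound over $r$ and over dyadic $\Delta,\rho\in[1/n,Cd^{3/2}]$. There are $O(d\log^2d)$ choices. Rounding smaller values up to the bottom of this range costs $O(d/n)$, which proves (6).

For the injective norm, apply (8) with $p=Cd$ on a constant-scale net of triples of unit vectors. This gives $\|\bar E\|_{\rm inj}\lesssim\tau+\theta\lesssim1$.

For the flattening norm, fix a unit vector $v$ and put $g=\|\bar E(v,\cdot,\cdot)\|_F$. Summing (8) with $p=2$ over entries gives $\mathbb Eg^2\lesssim s$. Now $g$ is the maximum of $\langle\bar E,v\otimes A\rangle$ over symmetric $A$ with $\|A\|_F=1$, and

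$$\nabla_z\langle v\otimes A,\mathrm{He}(z)\rangle=v(z^\top Az-\operatorname{tr}A)+2\langle v,z\rangle Az-2Av$$

has norm at most $3|z||Az|+\sqrt d+2$. Let $\mathbf Z$ have rows $\pi Z_j$. Since $\sum_j|A\pi Z_j|^2\le\|\mathbf Z\|_{op}^2$, we get

$$|\nabla g|\lesssim(R\|\mathbf Z\|_{op}+\sqrt{nd})/n.$$

Shrinking rows does not increase the operator norm, so $\|\mathbf Z\|_{op}$ has $L^p$ norm $O(\sqrt n+\sqrt d+\sqrt p)$. With $p=Cd$, inequality (3) gives $\|g\|_{L^p}\lesssim\sqrt s$. Markov's inequality and a union bound over a $1/2$-net of $v$ finish the proof. □

### A.3. Proof of Proposition 3.2

We show that a round passes with probability at most $3/4$ in part 1, and at least $0.99$ in part 2. Hoeffding's inequality then gives both claims. The test and the candidate condition are invariant under affine changes of coordinates, with $S$ conjugated accordingly. We may therefore assume that the samples are copies of $Z$.

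**Soundness.** The symmetries form a closed subgroup of $O(d)$. Let $Q\ne I$ be one, and put $r=\operatorname{rank}(Q-I)$. The averages of $I,Q,\dots,Q^{J-1}$ converge to the projection onto $\ker(Q-I)$, so $\sup_j\operatorname{tr}(I-Q^j)\ge r$. By compactness, some $S$ in the closure of the powers of $Q$ has $\operatorname{tr}(I-S)\ge r$. It fixes $\ker(Q-I)$, so it is both a symmetry and a candidate. It depends only on $P$.

Condition on batch $0$. Applying $S$ to batch $1$ preserves its law. The two sides of (a) are thus independent and identically distributed, and (a) fails with probability at least $1/2$.

Next exchange the transformed batch $1$ with batch $2$. This preserves the joint law and both sides of (a), and changes the sign of $\Gamma(S)$. Given that (a) fails, (b) therefore fails with probability at least $1/2$. So $S$ is unrefuted with probability at least $1/4$.

**Completeness.** We have $\theta\le c\gamma^2$, with $c$ as small as we need. Write $\Xi_i=\hat C_i-M=E_i+B_i$. By (5) and Lemma A.3, with high probability $\|W-I\|_{op}\lesssim\tau$, $\|\Xi_i\|_{\rm inj}\lesssim1$ and $\|\Xi_i\|_\flat\lesssim\sqrt s$.

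Let $S$ be any candidate for which (a) fails. Put $r=\operatorname{rank}(S-I)$, $F=S\cdot M-M$ and $D=\|F\|_F$. Failure of (a) gives $\|S\hat\Sigma_1S^\top-I\|_{op}\lesssim\tau$, and hence $\|SS^\top-I\|_{op}\lesssim\tau$. The last matrix has rank at most $2r$, so the orthogonal polar factor $Q$ of $S$ satisfies $\|S-Q\|_F\lesssim\tau\sqrt r$. Also $\|S-I\|_F\ge\operatorname{tr}(I-S)/\sqrt r\ge\sqrt r$. By (2) and $\tau\le\sqrt c\,\gamma$,

$$D\ge\gamma\|Q-I\|_F-C\tau\sqrt r\ge\gamma\sqrt r/2. \tag{10}$$

We now expand

$$\Gamma(S)=\big\langle W\cdot(F+S\cdot\Xi_1-\Xi_2),\ W\cdot(F+S\cdot\Xi_3-\Xi_4)\big\rangle.$$

The leading term is $\|W\cdot F\|_F^2\ge D^2/2$. For the others, set $U_0=W^2$. If $L,L'\in\{I,S\}$, then $L^\top W^2L'$ has operator norm at most $2$. It differs from $U_0$ by a matrix of rank at most $2r$, which therefore has Frobenius norm $O(\sqrt r)$.

Each term that is linear in the errors has the form

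$$\pm\big\langle\Xi_i,\ (L^\top W^2S)\cdot M-(L^\top W^2)\cdot M\big\rangle.$$

The tensor on the right has norm $O(D)$. By (5), and (6) with $N=M$, the term is $O(\tau\sqrt rD+\theta r+\theta D)$.

Each quadratic term has the form $\pm\langle U\cdot\Xi_i,\Xi_j\rangle$, with $i\in\{1,2\}$, $j\in\{3,4\}$ and $U=L^\top W^2L'$. Split it as

$$\langle E_j,U\cdot\Xi_i\rangle+\langle E_i,U^\top\cdot B_j\rangle+\langle U\cdot B_i,B_j\rangle.$$

For the first summand, condition on batches $0$ and $i$, and use (6) with $N=\Xi_i$ and $V=U_0$. By (2), $\|U\cdot\Xi_i-U_0\cdot\Xi_i\|_F\lesssim\sqrt{rs}$. Hence

$$|\langle E_j,U\cdot\Xi_i-U_0\cdot\Xi_i\rangle|\lesssim\tau r\sqrt s+\theta r\lesssim\theta r.$$

The remaining part, $\langle E_j,U_0\cdot\Xi_i\rangle$, does not depend on $S$. By (7) its conditional second moment is $O(ds/n)=O(\theta^2)$, so it is $O(\theta)$ with probability at least $1-10^{-4}$. The second summand is bounded in the same way with $N=B_j$, and the third is $O(\theta^2)$.

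None of the events used depends on $S$, and together they have probability at least $0.99$. On their intersection, every candidate for which (a) fails satisfies

$$\Gamma(S)\ge D^2/2-C\sqrt{\theta r}\,D-C\theta r.$$

By (10), $\theta r\le4cD^2$. So $\Gamma(S)>0$ when $c$ is small, and the round passes. □

### A.4. Proof of Proposition 3.3

The estimator is equivariant under separate affine changes of coordinates in the two domains. We may therefore assume that both samples are copies of $Z$ and that $T^*$ is the identity. Index the target by $1$ and the source by $2$. Put $W_i=\hat\Sigma_i^{-1/2}$ and

$$U=W_2\hat QW_1,\quad V=W_2W_1,\quad\rho=\|\hat Q-I\|_F,\quad D=\|\hat Q\cdot M-M\|_F\ge\gamma\rho.$$

Let $N_i=W_i\cdot(M+B_i)$. Optimality of $\hat Q$ gives $\langle U\cdot\hat C_1-V\cdot\hat C_1,\hat C_2\rangle\ge0$, that is,

$$\begin{aligned}0\le{}&\langle\hat Q\cdot N_1-N_1,N_2\rangle+\langle E_2,U\cdot\hat C_1-V\cdot\hat C_1\rangle\\&+\langle E_1,U^\top\cdot(M+B_2)-V^\top\cdot(M+B_2)\rangle.\end{aligned}$$

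By (2) and (5), $\|W_i-I\|_F$ and $\|N_i-M\|_F$ are $O(\sqrt s)$. Since $\langle\hat Q\cdot M-M,M\rangle=-D^2/2$, the first term is at most $-D^2/2+C\sqrt sD+Cs$.

For the other two terms, use (6) with $r=d$ and $U_0=I$, conditioning each time on the opposite sample. By (2) and the flattening bound, the tensor paired with the error has norm $O(D+\sqrt s+\sqrt s\rho)$ in both cases. Also $\|U-I\|_F+\|V-I\|_F\lesssim\rho+\sqrt s$. Since $\tau\sqrt d=\sqrt s$ and $\theta\sqrt d=s$, we obtain

$$D^2\lesssim\sqrt sD+s\rho+s+s^{3/2}.$$

Thus $\gamma^2\rho^2\lesssim s\rho+s+s^2$. As $\gamma\lesssim1$, this gives $\rho\lesssim\sqrt s/\gamma+s/\gamma^2$.

The linear part $W_2^{-1}\hat QW_1$ of $\hat T$ is within $O(\rho+\sqrt s)$ of $I$ in Frobenius norm, and the offset has norm $O(\tau)$. Dividing by $\sqrt d$ proves the claim. □

### A.5. Proof of Proposition 4.1

Take $u_a=\psi(\xi_a)$, where the $\xi_a$ are independent standard Gaussians and $\psi(x)$ is $\sin x+t(\cos x-e^{-1/2})$ scaled to unit variance. The third moment vanishes at $t=0$. Its derivative there is a positive multiple of $\operatorname{Cov}(\sin^2\xi,\cos\xi)=-\tfrac12e^{-5/2}(\cosh2-1)\ne0$. Hence every small $\sigma$ is attained, with $|\psi|,|\psi'|\le C$.

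Let $\Lambda=\sigma\sum_{a\le k}e_a^{\otimes3}$. Let $T$ be the symmetric tensor with entries $\sigma G_{iab}/d$ at the permutations of $(i,a,b)$, where $a<b\le k<i$, and zeros elsewhere. Since $\operatorname{Var}\langle F,T\rangle\le6(\sigma/d)^2\|F\|_F^2$, constant-scale nets give

$$\mathbb E\|T\|_{\rm inj}\lesssim\sigma/\sqrt d,\qquad\mathbb E\|T\|_\flat\lesssim\sigma.$$

**Reduction to $\Lambda+T$.** With probability at least $0.995$ we have $\|T\|_{\rm inj}\lesssim\sigma/\sqrt d$. The Jacobian of $q$ has norm at most $\|T\|_{\rm inj}|u|\lesssim\sigma$. So $P_G$ and all $P_{G,v}$ are $C$-Lipschitz images of standard Gaussians. Their covariances dominate $I$, which gives (1).

Since $q(u)$ is centered and uncorrelated with $u$, Poincaré gives $\|\operatorname{Cov}(P_G)-I\|_{op}\lesssim\sigma^2$. The third moment of $P_G$ is $\mathbb E(u,q(u))^{\otimes3}$. Its terms with no factor $q$ give $\Lambda$, and those with one factor give $T$. By (4), the rest have flattening norm $O(\sigma^2)$. Using (2) for the whitening,

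$$\gamma(P_G)\ge\gamma(N)-C\sigma^2,\qquad N=\Lambda+T.$$

It remains to show that $\gamma(N)\gtrsim\sigma$ with probability at least $0.995$. For $Q\in O(d)$, put $A=Q-I$, $\rho=\|A\|_F$ and $Y_Q=\|Q\cdot N-N\|_F^2$.

**The mean of $Y_Q$.** Writing $\operatorname{per}Q[i,a,b]$ for the permanent of a principal submatrix,

$$\mathbb EY_Q=2\sigma^2\Big(k-\sum_{a,b\le k}Q_{ab}^3\Big)+\frac{12\sigma^2}{d^2}\sum_{a<b\le k<i}\big(1-\operatorname{per}Q[i,a,b]\big).$$

The two terms are $\|Q\cdot\Lambda-\Lambda\|_F^2$ and $\mathbb E\|Q\cdot T-T\|_F^2$, so both are nonnegative. Let $\alpha,\beta$ be the average diagonal entries of $Q$ in the two blocks. Then $k(1-\alpha)+l(1-\beta)=\rho^2/2$.

Suppose $\alpha<-1/2$. We have $\sum_{b\le k}Q_{ab}^3\le1-\min(Q_{aa},0)^2$. By Jensen's inequality, the first term is at least $\sigma^2k/2\gtrsim\sigma^2\rho^2$.

Suppose $\alpha\ge-1/2$. The transpositions in the permanents contribute $O(d\rho^2)$ in total. The three-cycles contribute $O(\rho^3)=O(d\rho^2)$. Restoring the terms $a=b$ to the diagonal products also costs $O(d\rho^2)$, because $0\le1-Q_{ii}Q_{aa}^2\le(1-Q_{ii})+2(1-Q_{aa})$. The last sum in the display is therefore $\frac12lk^2(1-\beta\alpha^2)+O(d\rho^2)$. Moreover,

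$$1-\beta\alpha^2=(1-\alpha^2)+\alpha^2(1-\beta)\ge\tfrac12\max(1-\alpha,1-\beta)\ge\frac{\rho^2}{4d}.$$

In both cases $\mathbb EY_Q\gtrsim\sigma^2\rho^2$ for $d\ge d_0$.

**Uniform deviations.** Write $[N_1,N_2](A_1,A_2,A_3)=\langle(A_1\otimes A_2\otimes A_3)N_1,N_2\rangle$. For a trilinear form $h$ on matrices, define

$$\|h\|_\diamond=\sup_{\|A_1\|_F,\|A_2\|_F,\|A_3\|_{op}\le1}|h(A_1,A_2,A_3)|+\sup_{|v|=|w|=1}|h(vw^\top,I,I)|.$$

Transposing the arguments shows that $\|[N_1,N_2]\|_\diamond=\|[N_2,N_1]\|_\diamond$.

Singular value decompositions of $A_1,A_2$ show that $\|(A_1\otimes A_2\otimes A_3)N_1\|_F\le\|N_1\|_{\rm inj}$ in the first supremum. In the second, the corresponding bound is $\|N_1\|_\flat$. Constant-scale nets of sizes $e^{Cd^2}$ and $e^{Cd}$ therefore give, for fixed $N_1$,

$$\mathbb E\|[N_1,T]\|_\diamond\lesssim\sigma\|N_1\|_{\rm inj}+\sigma d^{-1/2}\|N_1\|_\flat. \tag{11}$$

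Let $T'$ be an independent copy of $T$. Then $T_\pm=(T\pm T')/\sqrt2$ are also independent copies, and $[T,T]-[T',T']=[T_+,T_-]+[T_-,T_+]$. Jensen's inequality and (11) give $\mathbb E\|[T,T]-\mathbb E[T,T]\|_\diamond\lesssim\sigma^2/\sqrt d$.

The same bound holds for $\mathbb E\|[\Lambda,T]\|_\diamond$. Its second supremum is handled as in (11), since $\|\Lambda\|_\flat=\sigma$. For the first, Cauchy–Schwarz gives $|\sigma\sum_aT(A_1e_a,A_2e_a,A_3e_a)|\le\sigma\|T\|_{\rm inj}$.

Thus $h=[N,N]-\mathbb E[N,N]$ satisfies $\|h\|_\diamond\lesssim\sigma^2/\sqrt d$ with probability at least $0.995$. This form is symmetric in its arguments, and $h(A,I,I)=h(A^\top,I,I)$. Since $A+A^\top=-A^\top A$,

$$\tfrac12(\mathbb EY_Q-Y_Q)=h(Q,Q,Q)-h(I,I,I)=-\tfrac32h(A^\top A,I,I)+h(A,A,2I+Q).$$

Expanding $A^\top A$ in its eigenvectors bounds the right side in absolute value by $3\|h\|_\diamond\rho^2$. For $d\ge d_0$, we conclude that $Y_Q\gtrsim\sigma^2\rho^2$ for all $Q$ simultaneously. □

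### A.6. Proof of Proposition 4.2

Put $\sigma=\gamma/c_0$ and suppose $n\sigma^2\le\eta d^{3/2}$, for a small absolute constant $\eta$. We use the second moment method to compare $n$ samples from $P_G$ with $n$ samples from $P_{G,v}$, averaging over Gaussian $G$ and uniform $v$.

The first blocks $u_1,\dots,u_n$ have the same law in both mixtures. Condition on them, and define the positive semidefinite matrix

$$\Pi_{jj'}=(\sigma/d)^2\sum_{a<b}u_{ja}u_{jb}u_{j'a}u_{j'b}.$$

In the first mixture, $(y_1,\dots,y_n)$ is centered Gaussian with covariance $(I+\Pi)\otimes I$. After whitening by this covariance, its law in the second mixture, given $v$, is centered Gaussian with covariance

$$I+H\otimes vv^\top,\qquad H=(I+\Pi)^{-1}(\lambda I-\Pi).$$

The eigenvalues $h_j$ of $H$ lie in $(-1,\lambda]\subset(-1,1)$.

For $j\ne j'$ we have $\mathbb E\Pi_{jj'}^2\le\sigma^4/d^2$. Also $\mathbb E\Pi_{jj}=\lambda$, and the Efron–Stein inequality gives $\operatorname{Var}\Pi_{jj}\lesssim\sigma^4/d$. Hence

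$$\mathbb E\|H\|_F^2\le\mathbb E\|\Pi-\lambda I\|_F^2\lesssim n^2\sigma^4/d^2+n\sigma^4/d\lesssim\eta d.$$

So $\|H\|_F^2\le C\eta l$ with probability at least $0.99$. Work on this event.

If $A,A'$ are symmetric with operator norm below $1$, the likelihood ratios of $N(0,I+A)$ and $N(0,I+A')$ have inner product $\det(I-AA')^{-1/2}$ under $N(0,I)$. Let $t=\langle v,v'\rangle$ for independent uniform $v,v'$. By Bernoulli's inequality, the conditional $\chi^2$ divergence between the mixtures satisfies

$$1+\chi^2=\mathbb E\prod_j(1-h_j^2t^2)^{-1/2}\le\mathbb E(1-t^2)^{-\|H\|_F^2/2}.$$

The density of $t$ is proportional to $(1-t^2)^{(l-3)/2}$, so

$$\mathbb E(1-t^2)^{-l/4}=\frac{\mathrm B(1/2,(l-2)/4)}{\mathrm B(1/2,(l-1)/2)}\le C.$$

Jensen's inequality now gives $1+\chi^2\le e^{C'\eta}$. For small $\eta$, the two mixtures are within $0.02$ in total variation.

By Proposition 4.1, however, the test accepts the first mixture with probability at least $0.66$ and the second with probability at most $0.35$. This is a contradiction. □

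### A.7. Proof of Proposition 4.3

Put $\sigma=\gamma/c_0$. Let the source be $P_G$, and let the target be the law of $(u,Oy)$ for $O\in O(l)$, so that $T^*=\operatorname{diag}(I,O^\top)$. Let $\mathbf P_O$ be the law of both samples, averaged over Gaussian $G$. We claim that

$$\mathrm{KL}(\mathbf P_O\|\mathbf P_{O'})\le\min\{n\sigma^2,\ n^2\sigma^4/d^2\}\,\|O-O'\|_F^2. \tag{12}$$

Revealing $G$ can only increase the divergence, and it leaves $\frac n2\mathbb E|(O-O')q(u)|^2=\frac{n\lambda}2\|O-O'\|_F^2$. This proves the first bound.

For the second, condition on the $2n$ first blocks, whose law does not depend on $O$. The second blocks are jointly centered Gaussian with covariance $\Omega_O\succeq I$. Only the source–target block $\Pi_{st}\otimes O^\top$ and its transpose depend on $O$, where $\Pi$ is defined as in Appendix A.6. Put $\Delta=\Omega_O-\Omega_{O'}$. The sum of the conditional divergences in the two directions is

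$$\tfrac12\operatorname{tr}(\Omega_O^{-1}\Delta\,\Omega_{O'}^{-1}\Delta)\le\tfrac12\|\Delta\|_F^2=\|\Pi_{st}\|_F^2\|O-O'\|_F^2.$$

Since $\mathbb E\|\Pi_{st}\|_F^2\le n^2\sigma^4/d^2$, this proves (12).

At least half of the antisymmetric $l\times l$ matrices with off-diagonal entries $\pm l^{-1/2}$ have operator norm at most an absolute constant $C_1$. Greedy packing in Hamming distance selects $e^{cd^2}$ of them with pairwise Frobenius distances of order $\sqrt d$. The exponential map is bi-Lipschitz in Frobenius norm, with absolute constants, on the operator-norm ball of radius $1/4$. For any $\varepsilon\in(0,1]$, the map $A\mapsto\exp(\varepsilon A/(4C_1))$ thus produces $e^{cd^2}$ orthogonal matrices with pairwise distances of order $\varepsilon\sqrt d$.

Choose

$$\varepsilon=\eta\min\Big\{1,\ \max\Big(\frac1\sigma\sqrt{\frac dn},\ \frac{d^{3/2}}{\sigma^2n}\Big)\Big\}.$$

By (12), all pairwise divergences are $O(\eta^2d^2)$. For small $\eta$ and $d\ge d_0$, Fano's inequality shows that any guess of a uniformly chosen $O$ from the packing is wrong with probability at least $0.9$. Apply this to the guess nearest to the linear part $\hat L$ of $\hat T$. It follows that $\|\hat L-T^*\|_F\gtrsim\varepsilon\sqrt d$ with probability at least $0.9$.

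Discarding the arrays $G$ for which the conclusion of Proposition 4.1 fails costs at most $0.01$. Hence, for some remaining $G$ and some $O$, the same bound holds with probability at least $1/2$. For these parameters both covariances lie between $I$ and $2I$, so $\operatorname{err}(\hat T)\ge\|\hat L-T^*\|_F/\sqrt{2d}\gtrsim\varepsilon$. □
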